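\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\mathtt{sign}}
\newcommand{\softmax}{\mathtt{softmax}}
\newcommand{\relu}{\mathtt{ReLU}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{QJL Through Depth: An Iterated-Logarithm Law for\\ KV Cache Quantization in Norm-Bounded Models}
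\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QJL transform preserves attention scores with a number of bits per key that does not depend on the embedding dimension $d$.
A language model, however, passes what it reads from its Key-Value (KV) cache through nonlinear layers before it predicts a token.
We determine how many bits are needed to preserve the final output.
Suppose that a vector is quantized before we are told which network will read it, and that the network has $L$ layers of Lipschitz activations, width $O(d)$, and weights of bounded spectral norm.
For every fixed $L$ and every sufficiently small constant error, the optimal number of bits is $\Theta(d/\log^{(L)}d)$, where $\log^{(L)}$ is the logarithm iterated $L$ times.
The lower bound holds for all randomized encoders.
The upper bound is attained by the QJL sign bits with a new decoder, which we do not claim to be efficient.
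The same number of bits per token is necessary and sufficient, at every context length, for the next-token distribution of one transformer decoding step with a bounded number of layers and heads, bounded weights, and bounded query-key logits.
Thus a vanishing number of bits per coordinate suffices at every fixed depth, while $d^{0.99}$ bits per token do not suffice even at depth one.
\end{abstract}

\section{Introduction}

A transformer~\cite{vaswani} that generates text keeps a key and a value embedding for each earlier token in each attention layer.
For long contexts this cache takes up most of the memory, and a common remedy is to store it at low precision~\cite{kivi,kvquant}.
The basic question is how few bits per token can be kept without changing what the model predicts.

Zandieh, Daliri and Han~\cite{qjl} gave a strong answer for the attention scores.
Their QJL transform stores the signs of a Gaussian projection of each key.
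For embeddings of constant norm, $O(\varepsilon^{-2}\log n)$ signs per key preserve all $n$ scores, whatever the dimension.
The keys themselves cannot be recovered from so few bits, and they need not be, because only a few numbers are computed from them.
The values, in contrast, are stored in~\cite{qjl} with several bits per coordinate.
Yet the values are not needed for their own sake either: they matter only through the logits of the next token.

Subsequent theory has mostly followed two routes.
One sharpens, accelerates or generalizes quantizers for inner products and squared error~\cite{rabitq,turboquant,dash,fastqjl}, a subject whose limits are studied in~\cite{alonklartag,abf}.
The other bounds the space needed to approximate the output vector of an attention layer~\cite{harisonak,coresets,streaming,risk}, or studies how far the cached sequence can be shortened~\cite{gelberg}.
Neither route says whether the dimension-free behavior of QJL survives the feed-forward layers.
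An inner product guarantee cannot be passed through an activation, and a lower bound for producing a $d$-dimensional vector does not apply to producing a logit.
Our goal is to find the true dependence on $d$, which could a priori be anything between constant and linear.

\subsection{Overview of Contributions}

We consider a vector $x\in\RR^d$ with $\norm{x}\le\sqrt d$ that is later read by a network with $L$ activation layers, width $O(d)$ and bounded spectral norms.
Like QJL, the encoder is oblivious to the network.
For fixed $L$ and a small enough constant error, we prove that
\[
\Theta\!\left(d/\log^{(L)}d\right)\quad\text{bits}
\]
are necessary and sufficient to estimate the output (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
With $\log^{(0)}d=d$, the case $L=0$ is the dimension-free guarantee of~\cite{qjl}.
One layer costs $d/\log d$ bits, two layers cost $d/\log\log d$ bits, and so on.

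Firstly, we show that QJL attains this bound at every depth.
Its bits simulate an observation of $x$ in Gaussian noise of large variance $s$.
We add a small amount of band-limited noise before each activation, which barely changes the output.
The smoothed network has an unbiased estimator, and each layer raises the effective noise variance from $s$ to $e^{O(s)}$ (Lemma~\ref{lem:layer}).
The output is an average over $d$ coordinates, so it tolerates a final variance that is a small power of $d$.

Secondly, we show that no encoder avoids these exponentials.
From a quantizer for depth $L$ with $d/s$ bits we build a quantizer for depth $L-1$ with about $d\,e^{-\Omega(s)}$ bits, on an explicit family of ReLU networks (Lemma~\ref{lem:elim}).
The reduction hides each input bit in a heavy-tailed random number.
One activation recovers the bit from this number, but the low moments of the number do not depend on the bit.

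We then apply both bounds to the KV cache.
For a decoding step with a bounded number of layers and heads, bounded weights and bounded query-key logits, $O(d/\log^{(L)}d)$ QJL bits per key and value preserve the next-token distribution (Theorem~\ref{thm:kv}).
Encoding all tokens jointly cannot improve this (Theorem~\ref{thm:kvlower}).
We also show that telling the encoder the weights of the network is worth one layer: for $L\ge2$ the cost becomes $d/\log^{(L-1)}d$, up to a factor $O(\log^{(L)}d)$ (Theorems~\ref{thm:aware} and~\ref{thm:lower}).

The closest precedent is the saving of a single logarithm in the estimation of nonsmooth additive functionals, found by Lepski, Nemirovski and Spokoiny~\cite{lns} and developed in~\cite{cailow,valiant}.
Unbiased Hermite estimators and moment matching come from that literature, and band-limited kernels are standard in deconvolution~\cite{fan}.
Those results concern one nonlinearity and a prescribed observation model.
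To handle arbitrary encoders we use hypercontractivity as in~\cite{gkkrw,verbinyu}, a shift of correlations by common randomness as in~\cite{hlps}, and message compression as in~\cite{jrs,hjmr}.
Our hard networks combine sign masks with Hadamard matrices, like the Forrelation problem of~\cite{grt}, and our induction is modeled on round elimination~\cite{mnsw}.
To our knowledge, the two per-layer recursions and the resulting law are new.

\section{Preliminaries: Token Generation Beyond Attention}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\odot$ for the entrywise product.
Mutual information is measured in bits.
Embeddings have norm at most $\sqrt d$, so a typical coordinate has constant size.
In asymptotic statements $d\to\infty$, and hidden constants may depend on the fixed parameters $L,A,J,\varepsilon$ below, but not on the context length $n$.

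\begin{definition}[Networks and quantizers]\label{def:net}
Let $A\ge1$. An \emph{$(L,A)$-network} computes
\[
h_0=x,\qquad h_\ell=\varphi_\ell(W_\ell h_{\ell-1}+b_\ell)\quad(\ell\in[L]),\qquad F(x)=\ip{w}{h_L}/\sqrt d .
\]
Each hidden layer has at most $Ad$ coordinates, $\norm{W_\ell}\le A$, $\norm{w}\le1$, and the biases are arbitrary.
The map $\varphi_\ell$ applies a $1$-Lipschitz function to each coordinate, possibly a different one to each.

A \emph{quantizer with error $\varepsilon$} is an encoder and a decoder with shared randomness.
The encoder maps $x\in\RR^d$, $\norm{x}\le\sqrt d$, to a bit string of fixed length.
The decoder receives this string and a network $F$.
For every fixed $x$ and $F$, it must return $F(x)\pm\varepsilon$ with probability at least $2/3$.
Let $B_L(d,A,\varepsilon)$ be the least possible length.
Let $B^{\rm aw}_L(d,A,\varepsilon)$ be the least possible length for \emph{weight-aware} encoders, which are given all of $F$ except the biases.
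\end{definition}

The biases stand for the part of the input that arrives after $x$ has been cached, such as the current token.
We next describe a full decoding step, in a form that covers residual connections and multiple heads.

\begin{definition}[Decoding step]\label{def:step}
An \emph{$(L,A,J)$-step} computes vectors $u_1,\dots,u_J$, each of dimension at most $Ad$.
Each $u_t$ is given by one of the following instructions, where $u$ is an earlier vector.
\begin{itemize}
\item \emph{Affine:} $u_t=Wu'+b$, where $u'$ concatenates some (possibly none) of the earlier vectors, $\norm{W}\le A$ and $\norm{b}\le A\sqrt d$.
\item \emph{Activation:} $u_t=\varphi(u)$, where $\varphi$ is coordinatewise $1$-Lipschitz and $\varphi(0)=0$.
\item \emph{Normalization:} $u_t=\lambda u$, where $\lambda=(1/A+\norm{u}^2/d)^{-1/2}$.
\item \emph{Attention:} $u_t=\sum_{i\in[n]}\mathtt{Score}(i)\,v_i$, where $\mathtt{Score}=\softmax\big((\ip{u}{k_i}/d+c_i)_{i\in[n]}\big)$.
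\end{itemize}
Each attention instruction has its own cached keys and values $k_i,v_i\in\RR^d$, of norm at most $\sqrt d$.
The offsets $c_i\in\RR\cup\{-\infty\}$, not all $-\infty$, represent masks and positional biases.
Every chain of dependencies contains at most $L$ activation instructions.
The \emph{next-token distribution} is $\softmax\big((\ip{u_J}{w_i}/d+c'_i)_i\big)$, for vocabulary vectors with $\norm{w_i}\le\sqrt d$ and real offsets $c'_i$.
\end{definition}

The embedding of the current token is the bias of the first instruction.
The decoder knows the entire step except for the cached vectors.
Dividing the logits by $d$ corresponds to the constant-norm regime of~\cite{qjl}.

\section{The QJL Transform Through Nonlinear Layers}

We cannot simply reconstruct a vector $x'$ and run the network on it.
For $x\in\{\pm1\}^d$, the network $F(u)=\frac1d\sum_j\relu(1-x_ju_j)$ vanishes at $x$.
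If $F(x')\le\varepsilon<1/2$, then $x'$ reveals all but $\varepsilon d$ signs of $x$, which takes $\Omega(d)$ bits.
We therefore treat the stored bits as a noisy observation and estimate the output directly.
The encoder is that of~\cite{qjl}, with one padding coordinate so that no norm has to be stored.

\begin{definition}[Padded QJL]\label{def:qjl}
Let $x\in\RR^N$ satisfy a known bound $\norm{x}\le r$, and put $\bar x=(x,\sqrt{r^2-\norm{x}^2})$.
For $S\in\RR^{m\times(N+1)}$ with independent standard normal entries, let $\Hc_S(x)=\sign(S\bar x)$.
Let $\hat x$ consist of the first $N$ coordinates of $\frac{r\sqrt{\pi/2}}{m}S^\top\Hc_S(x)$.
\end{definition}

\begin{lemma}[QJL simulates Gaussian noise]\label{lem:gauss}
Let $\sigma^2=\pi r^2/(2m)$. Then $\hat x$ has mean $x$ and covariance at most $\sigma^2I$.
Moreover, let $x_1,\dots,x_n$ be encoded with independent matrices, let $p$ be a probability vector, and let $s\ge2\sigma^2$.
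For an independent $g\sim\Nc(0,I)$, the vector
\[
y=\sum_ip_i\hat x_i+\sqrt{s-\sigma^2\norm{p}^2}\;g
\]
is within total variation distance $\sigma/\sqrt s$ of $\Nc(\sum_ip_ix_i,\,sI)$.
\end{lemma}
\begin{proof}
Let $e=\bar x/r$, and write the $j$-th row of $S$ as $\gamma_je+S_j^\perp$ with $S_j^\perp\perp e$. Then
\[
S^\top\Hc_S(x)=\Big(\sum_j|\gamma_j|\Big)e+\sum_j\sign(\gamma_j)S_j^\perp .
\]
After scaling, the first term has mean $\bar x$ and variance $(1-2/\pi)\sigma^2$ along $e$.
The second is independent of the first and has law $\Nc(0,\sigma^2(I-ee^\top))$.
This proves the first claim.

Adding and subtracting an independent $\Nc(0,\sigma^2)$ multiple of $e$ gives $\hat x=x+\sigma g'+\delta$, where $g'\sim\Nc(0,I)$ and $\E\norm{\delta}^2\le2\sigma^2$.
Hence $y$ has the desired law apart from the shift $\sum_ip_i\delta_i$, whose expected norm is at most $\sqrt2\sigma$.
Condition on everything except $g$.
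Shifting an isotropic Gaussian of variance at least $s/2$ by a vector of norm $a$ changes its law by at most $a/\sqrt{\pi s}$ in total variation.
Averaging gives the second claim.
\end{proof}

The following quantity measures how hard it is to estimate a function under Gaussian noise.

\begin{definition}[Variance profile]\label{def:profile}
For a smooth $G:\RR^N\to\RR$ and $s>0$, let
\[
Q_s(G;x)=\sum_{\alpha\ne0}\frac{s^{|\alpha|}}{\alpha!}\big(\partial^\alpha G(x)\big)^2=\sum_{j\ge1}\frac{s^j}{j!}\norm{\nabla^jG(x)}_F^2,\qquad V_s(G)=\sup_xQ_s(G;x).
\]
Here $\alpha$ ranges over multi-indices and $\norm{\cdot}_F$ is the Frobenius norm of a tensor.
We call $G$ \emph{regular} if $V_s(G)<\infty$ for every $s$.
\end{definition}

\begin{lemma}[Unbiased estimator]\label{lem:unbiased}
For each $s>0$ there is a linear map $G\mapsto\widehat G$ on regular functions such that, for every $x$ and $y\sim\Nc(x,sI)$, the variable $\widehat G(y)$ has mean $G(x)$ and variance $Q_s(G;x)$.
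\end{lemma}
\begin{proof}
For a polynomial $P$, set $\widehat P=e^{-s\Delta/2}P$.
Expanding $P$ around $x$ gives
\begin{equation}\label{eq:hermite}
\widehat P(x+\sqrt s\,g)=\sum_\alpha\frac{s^{|\alpha|/2}}{\alpha!}\,\partial^\alpha P(x)\,\mathrm{He}_\alpha(g),
\end{equation}
where the Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal and $\E\,\mathrm{He}_\alpha(g)^2=\alpha!$.
So \eqref{eq:hermite} has mean $P(x)$ and second moment $P(x)^2+Q_s(P;x)$.
This second moment equals $\E|P(x+\sqrt sZ)|^2$ for a standard complex Gaussian vector $Z$, since the monomials $Z^\alpha$ are also orthogonal with squared norm $\alpha!$.
The density of $x+\sqrt sZ$ is at most a constant $C_x$ times that of $\sqrt{2s}Z$. Therefore
\begin{equation}\label{eq:cauchy}
\E\,\widehat P(y)^2\le C_x\big(P(0)^2+Q_{2s}(P;0)\big).
\end{equation}

Let $P_k$ be the Taylor polynomial of $G$ of degree $k$ at the origin.
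Since $\norm{\nabla^jG}_F^2\le j!\,V_1(G)$ everywhere, Taylor's theorem gives $\partial^\alpha P_k(x)\to\partial^\alpha G(x)$ for all $\alpha$ and $x$.
By \eqref{eq:cauchy} and $Q_{2s}(G;0)<\infty$, the sequence $\widehat P_k$ is Cauchy in $L^2(\Nc(x,sI))$ for every $x$.
These measures have the same null sets, so the limit $\widehat G$ does not depend on $x$.
Its Hermite coefficients are the limits of those in \eqref{eq:hermite}, which gives the stated mean and variance.
\end{proof}

A ReLU network is not regular.
We make it regular by adding noise with a band-limited density.

\begin{lemma}[Smoothing density]\label{lem:kernel}
There are a constant $K\ge1$ and a smooth probability density $\kappa$ on $\RR$ with second moment $1$ such that $|\kappa^{(j)}|\le K^j\kappa$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Let $\vartheta$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$.
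One is obtained by squaring and normalizing the inverse transform of an even bump function.
Let $\kappa$ be the convolution of $\vartheta$ with the density proportional to $(1+|u|)^{-4}$.
It has a finite second moment, and it inherits from that density the inequality $\kappa(u-t)\le(1+|t|)^4\kappa(u)$.
Choose a Schwartz function $\chi$ whose transform equals $1$ on $[-1,1]$.
Then $\kappa=\chi*\kappa$, so $\kappa^{(j)}=\chi'*\kappa^{(j-1)}$.
The bound follows by induction for any $K\ge\int|\chi'(t)|(1+|t|)^4dt$.
Finally, rescale $\kappa$ and adjust $K$.
\end{proof}

The next lemma is the main step.
Its bound does not depend on the width.

\begin{lemma}[One layer costs one exponential]\label{lem:layer}
Let $G$ be regular, let $\varphi$ apply smooth $1$-Lipschitz functions coordinatewise, let $\norm{W}\le A$, and let $0<\eta\le1$.
For a vector $Z$ of independent samples from $\kappa$, define
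\[
G^+(x)=\E\,G\big(\varphi(Wx+b+\eta Z)\big).
\]
Then $G^+$ is regular, and $V_s(G^+)\le V_{\exp(Ms)}(G)$ with $M=2K^2A^2/\eta^2$.
\end{lemma}
\begin{proof}
First take $W=I$ and $b=0$, so that $G^+$ is a convolution of $G\circ\varphi$ with a product density.
Let $\alpha$ have support $T\neq\emptyset$, and write $\partial_T=\prod_{i\in T}\partial_i$.
To compute $\partial^\alpha G^+$, put one derivative for each $i\in T$ on $G\circ\varphi$, and put the other $|\alpha|-|T|$ derivatives on the density.
Since $\varphi$ acts coordinatewise and no variable is differentiated twice,
\[
\partial_T(G\circ\varphi)=\big((\partial_TG)\circ\varphi\big)\prod_{i\in T}\varphi_i' .
\]
These functions are bounded because $G$ is regular.
Together with Lemma~\ref{lem:kernel}, this justifies differentiating under the integral and gives
\[
|\partial^\alpha G^+(x)|\le(K/\eta)^{|\alpha|-|T|}\;\E\,|\partial_TG(U)|,\qquad U=\varphi(x+\eta Z).
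\]
Let $s'=s\,e^{sK^2/\eta^2}$, which is at least $\sum_{j\ge1}s^j(K/\eta)^{2j-2}/j!$.
Squaring, and summing first over the $\alpha$ with a given support, we get
\[
Q_s(G^+;x)\le\sum_{T\ne\emptyset}(s')^{|T|}\,\E\big(\partial_TG(U)\big)^2\le\E\,Q_{s'}(G;U)\le V_{s'}(G).
\]
Composing with $x\mapsto Wx+b$ applies $(W^\top)^{\otimes j}$ to the $j$-th derivative tensor, which multiplies its Frobenius norm by at most $A^j$.
This replaces $s$ by $A^2s$.
Since $A^2s\,e^{A^2sK^2/\eta^2}\le e^{Ms}$, Lemma~\ref{lem:layer} follows.
\end{proof}

\begin{lemma}[Estimating the last hidden layer]\label{lem:deep}
Fix $L\ge1$, $A\ge1$ and $\theta\in(0,1)$. Set
\[
\eta=\frac{\theta}{2LA^L},\qquad M=\frac{2K^2A^2}{\eta^2},\qquad s=\frac{\log^{(L)}d}{4M}.
\]
For all large $d$, every $(L,A)$-network has an estimator $\hat h$ such that, for every input $x$ (of any dimension and norm) and $y\sim\Nc(x,sI)$,
\[
\norm{\E\,\hat h(y)-h_L(x)}\le\theta\sqrt d,\qquad \mathrm{Cov}\big(\hat h(y)\big)\preceq d^{1/4}I .
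\]
\end{lemma}
\begin{proof}
Replace each scalar activation by a smooth $1$-Lipschitz function within uniform distance $\eta$, and add independent noise $\eta Z_\ell$ before each activation layer.
Each layer multiplies the incoming error by at most $A$, and adds an error of expected norm at most $2\eta\sqrt{Ad}$.
So the expectation $\tilde h(x)$ of the noisy last layer satisfies $\norm{\tilde h(x)-h_L(x)}\le2\eta LA^L\sqrt d=\theta\sqrt d$.

For a unit vector $w$, the linear function $\ip{w}{\cdot}$ has $V_t=t$.
Applying Lemma~\ref{lem:layer} once per layer shows that $\ip{w}{\tilde h}$ is regular and that $V_s(\ip{w}{\tilde h})\le s_L$, where $s_0=s$ and $s_\ell=\exp(Ms_{\ell-1})$.
If $s_{\ell-1}\le\log^{(L-\ell+1)}d/(4M)$, then $s_\ell\le(\log^{(L-\ell)}d)^{1/4}$, which is at most $\log^{(L-\ell)}d/(4M)$ for large $d$.
By induction, $s_L\le d^{1/4}$.
Define $\hat h$ by applying Lemma~\ref{lem:unbiased} to each coordinate of $\tilde h$.
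By linearity, $\ip{w}{\hat h(y)}$ has mean $\ip{w}{\tilde h(x)}$ and variance at most $d^{1/4}$.
\end{proof}

\begin{algorithm}[t]
\caption{QJL Quantizer for Networks}\label{alg:net}
\begin{algorithmic}[1]
\Require Vector $x\in\RR^d$ with $\norm{x}\le\sqrt d$, parameters $L,A,\varepsilon$
\State Take $s$ from Lemma~\ref{lem:deep} with $\theta=\varepsilon/2$, and set $m\gets\lceil50\pi d/s\rceil$
\State \textbf{store} the $m$ bits $\Hc_S(x)$ of Definition~\ref{def:qjl}, with $r=\sqrt d$
\Statex \textbf{Procedure} \textsc{EstimateOutput}($F$)
\State $y\gets\hat x+\sqrt{s-\pi d/(2m)}\;g$, where $g\sim\Nc(0,I)$
\State \textbf{return} $\ip{w}{\hat h(y)}/\sqrt d$, with $\hat h$ from Lemma~\ref{lem:deep}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound at every depth]\label{thm:upper}
Fix $L\ge1$, $A\ge1$ and $\varepsilon\in(0,1)$.
For all large $d$, Algorithm~\ref{alg:net} is a quantizer with error $\varepsilon$. In particular, for an absolute constant $C$,
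\[
B_L(d,A,\varepsilon)\le\frac{C\,L^2A^{2L+2}}{\varepsilon^2}\cdot\frac{d}{\log^{(L)}d}.
\]
\end{theorem}
\begin{proof}
We have $\pi d/(2m)\le s/100$, so by Lemma~\ref{lem:gauss} the law of $y$ is within $1/10$ of $\Nc(x,sI)$.
Under the latter law, the returned value has bias at most $\varepsilon/2$ and variance at most $d^{-3/4}$.
By Chebyshev's inequality, the algorithm fails with probability at most $1/10+4\varepsilon^{-2}d^{-3/4}<1/3$.
The bound on $m$ follows from the value of $s$.
\end{proof}

\subsection{KV Cache Quantization via QJL}

Attention and normalization are not coordinatewise operations.
They become linear, however, once the scores and the scale factors are fixed.
We estimate these numbers one instruction at a time.

\begin{theorem}[Next-token distribution]\label{thm:kv}
Fix $L\ge1$, $A\ge1$, $J$ and $\varepsilon>0$.
There is $m=O(d/\log^{(L)}d)$ with the following property.
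Store $m$ padded QJL bits for each cached key and value, using independent matrices.
Then, for every $n$, every fixed cache and every fixed $(L,A,J)$-step, a decoder can output a distribution whose expected total variation distance from the next-token distribution is at most $\varepsilon$.
\end{theorem}
\begin{proof}
Below, $C$ denotes constants that depend only on $L,A,J$, and $\theta>0$ is a small constant.
To \emph{freeze} an attention instruction is to replace its scores by a given probability vector.
To freeze a normalization is to replace $\lambda$ by a given number in $[0,\sqrt A]$.
All vectors have norm at most $C\sqrt d$, however the instructions are frozen.
Split the rows of every sketch matrix into $2J+2$ equal groups.
We freeze the instructions in order, using at most two new groups for each, and write $u_t^*$ for the vectors of the frozen step.

\emph{Estimating a frozen vector.}
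Suppose that all instructions before $t$ are frozen, and condition on the randomness used so far.
Let $u^*$ be the input of instruction $t$, and let $x$ concatenate the earlier frozen attention outputs.
Then $u^*$ is the image of the last hidden layer of an $(L,C)$-network on input $x$, under an affine map whose linear part has norm at most $C$.
Indeed, layer $\ell$ performs the activation instructions of depth $\ell$, and carries the other vectors forward with identity activations.

Each block of $x$ is a known convex combination of cached values.
Apply Lemma~\ref{lem:gauss} to each block with a new group of rows, and then apply Lemma~\ref{lem:deep}.
If $m$ is a large enough multiple of $d/\log^{(L)}d$, this yields an estimate $\hat u$ that is within total variation $\theta$ of a random vector with bias at most $\theta\sqrt d$ and covariance at most $Cd^{1/4}I$.

\emph{Freezing the instruction.}
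Consider two independent vectors of dimension at most $Ad$, with means of norm $O(\sqrt d)$ and covariances at most $O(d^{1/4})I$.
Their inner product has variance $O(d^{3/2})$.
So for large $d$, the number $\ip{\hat u}{\hat k_i}/d$ clipped to $[-C,C]$ estimates $\ip{u^*}{k_i}/d$ with expected absolute error at most $C\theta$.
Two independent estimates of $u^*$ likewise give an estimate of $\norm{u^*}^2/d$ in $[0,C]$ with expected error at most $C\theta$.
We freeze instruction $t$ at the scores or the factor computed from these estimates.

\emph{Accumulated error.}
The factor $\lambda$ is a Lipschitz function of $\norm{u}^2/d$.
For the scores, let $p=\softmax(c)$.
Differentiating along the segment between $a,a'\in[-C,C]^n$ gives
\[
\norm{\softmax(a+c)-\softmax(a'+c)}_1\le2e^{2C}\sum_ip_i|a_i-a_i'| .
\]
Hence the errors $e_t=\E\norm{u_t^*-u_t}/\sqrt d$ satisfy $e_t\le C(\theta+\sum_{t'<t}e_{t'})$, and so $e_J\le C\theta$.
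Finally, we estimate the next-token distribution in the same way as a vector of scores, with the known vectors $w_i$ in place of the $\hat k_i$.
Its expected error is at most $C\theta$, and we choose $\theta$ so that this is at most $\varepsilon$.
\end{proof}

\subsection{Weight-Aware Quantization}

An encoder that knows $W_1$ can turn the first activation into a linear map, at a small cost.

\begin{theorem}[Knowing the weights saves a layer]\label{thm:aware}
For fixed $L\ge2$, $A\ge1$ and $\varepsilon\in(0,1)$,
\[
B^{\rm aw}_L(d,A,\varepsilon)=O\big(d\,\log^{(L)}d\,/\log^{(L-1)}d\big).
\]
\end{theorem}
\begin{proof}
Take $s=\Theta(\log^{(L-1)}d)$ from Lemma~\ref{lem:deep} at depth $L-1$ with $\theta=\varepsilon/4$, and let $\delta=\varepsilon/(4A^L)$.
Round each coordinate of $W_1x$ towards zero to the set $\{0\}\cup\{\pm\delta(1+\delta)^i:i\ge0\}$, and call the result $y$.
Then $\norm{y-W_1x}\le2A\delta\sqrt d$, so using $y$ changes the output by at most $\varepsilon/2$.

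At most $A^2d/s$ coordinates have $|y_j|>\sqrt s$, and we store these exactly.
Their positions take $O((d/s)\log s)$ bits.
So do their values, since the exponent of $y_j$ takes $O(\log s+y_j^2/s)$ bits in unary.
The other nonzero coordinates take one of $R=O(\log s)$ possible values.
For each such value $a$, let $y^a$ retain the coordinates of $y$ equal to $a$ and be zero elsewhere.
The concatenation $z$ of the $y^a$ has norm at most $A\sqrt d$.
We store $O(Rd/s)$ QJL bits of $z$, which by Lemma~\ref{lem:gauss} simulate $\Nc(z,(s/R)I)$ up to total variation $1/10$.

Write $\varphi=\varphi_1$ and $b=b_1$, with $\varphi_j$ and $b_j$ now denoting their coordinates.
Then $\varphi(y+b)=c+Tz$, where the decoder knows $c$ and $T$.
The matrix $T$ consists of $R$ diagonal blocks with entries $(\varphi_j(a+b_j)-\varphi_j(b_j))/a\in[-1,1]$, so $\norm{T}\le\sqrt R$.
Applying this affine map and adding Gaussian noise, the decoder simulates $\Nc(\varphi(y+b),sI)$.
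It handles the remaining $L-1$ layers by Lemma~\ref{lem:deep} and Chebyshev's inequality, as in Theorem~\ref{thm:upper}.
\end{proof}

\section{A Matching Lower Bound}

We use one-way communication with public randomness.
Alice plays the encoder and sends a single message to Bob, who plays the decoder.
Let
\[
\psi(u)=\min(|u|,2)-1=\relu(u)-\relu(u-2)+\relu(-u)-\relu(-u-2)-1 .
\]
This function is $1$-Lipschitz, takes values in $[-1,1]$, and satisfies $\psi(v+r)=vr$ for $v,r\in\{\pm1\}$.

\begin{definition}[Hard problems]\label{def:hard}
Let $\delta_\ell=2^{-10-\ell}$ and $\Lambda_0=1$.
For $\ell\ge1$, let $Y_\ell$ be the least power of two with $Y_\ell\ge(90\Lambda_{\ell-1}/\delta_\ell)^2$, and let $\Lambda_\ell=2Y_\ell^2\Lambda_{\ell-1}$.
Given a power of two $N_0$, let $N_\ell=Y_\ell^5N_{\ell-1}$.

Regard $a\in\RR^{N_\ell}$ as $Y_\ell^5$ blocks of length $N_{\ell-1}$, and let $\bar a$ be the average of the blocks.
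Put $D_\ell a=2Y_\ell^2H\bar a$, where $H$ is the symmetric orthogonal Hadamard matrix of order $N_{\ell-1}$.
For masks $r_\ell\in\{\pm1\}^{N_\ell}$, define
\[
G_0(a)=\frac1{N_0}\sum_ia_i,\qquad G_\ell(a)=G_{\ell-1}\big(\psi(D_\ell a+r_{\ell-1})\big).
\]
In problem $\Pc_\ell$, Alice has $v\in\{\pm1\}^{N_\ell}$ and Bob has $r_0,\dots,r_\ell$.
They are promised that $|G_\ell(v\odot r_\ell)|\ge\delta_\ell$, and Bob must find the sign of $G_\ell(v\odot r_\ell)$ with probability at least $2/3$.
Let $\beta_\ell\ge1$ be the least positive message length that suffices.
\end{definition}

The constants $Y_\ell,\Lambda_\ell,\delta_\ell$ do not depend on $N_0$, and $G_\ell$ depends only on the masks $r_0,\dots,r_{\ell-1}$.
We have $\norm{D_\ell}=2/\sqrt{Y_\ell}\le1$, and induction gives
\begin{equation}\label{eq:lip}
|G_\ell(a)-G_\ell(a')|\le\Lambda_\ell\norm{a-a'}/\sqrt{N_\ell}.
\end{equation}
We first construct the random number in which a bit will be hidden.

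\begin{lemma}[Vanishing odd moments]\label{lem:moments}
For all $Y\ge32$ and integers $k\ge1$, there is a random variable $\zeta$ with
\[
|\zeta|\le Yk,\qquad\Pr[\zeta\ne1]\le10/Y,\qquad\E\zeta^2\le3Y,\qquad\E\zeta^j=0\ \text{ for all odd }j\le k .
\]
\end{lemma}
\begin{proof}
Let $U=\{\frac13,\frac12,1,2,\dots,k\}$.
If $P$ is an odd polynomial of degree at most $k$, then Lagrange interpolation of $P(t)/t$ in the variable $t^2$ gives $P(1)=\sum_{u\in U}\lambda_uP(Yu)$, where
\[
\lambda_u=\frac1{Yu}\prod_{u'\in U\setminus\{u\}}\frac{Y^2u'^2-1}{Y^2u'^2-Y^2u^2},\qquad|\lambda_u|\le\frac1{Yu}\prod_{u'\in U\setminus\{u\}}\frac{u'^2}{|u'^2-u^2|}.
\]
For an integer $u$, the integer nodes contribute $2(k!)^2/((k-u)!\,(k+u)!)\le2$ to the last product.
The two other nodes contribute $1/((4u^2-1)(9u^2-1))$.
Thus $|\lambda_u|\le1/(12Yu^5)$.
For $u\in\{\frac13,\frac12\}$, the integer nodes contribute at most $\pi u/\sin(\pi u)$ by Euler's product, which gives $|\lambda_{1/3}|\le6.6/Y$ and $|\lambda_{1/2}|\le2.6/Y$.
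Consequently $\sum_u|\lambda_u|\le10/Y$ and $\sum_u|\lambda_u|(Yu)^2\le2Y$.

Give weight $1$ to the point $1$ and weight $|\lambda_u|$ to each point $-\sign(\lambda_u)Yu$, and let $\zeta$ have the normalized law.
Then $\E P(\zeta)$ is proportional to $P(1)-\sum_u\lambda_uP(Yu)=0$.
The other claims follow from the two sums above.
\end{proof}

Fix $\ell\ge1$ and write $N=N_{\ell-1}$ and $Y=Y_\ell$.
Let $k\ge1$ satisfy $8Yk\le\sqrt N$.
We define the random \emph{lift} $a\in\{\pm1\}^{N_\ell}$ of a vector $v\in\{\pm1\}^N$ as follows.
Draw independent copies $\zeta_i$ of $\zeta$, and set $z_i=v_i\zeta_i$ and $x=Hz$.
Given $x$, let the entries of $a$ be independent, with the $j$-th entry of every block having mean $\frac12\sin(x_j/Y^2)$.
One layer of the network undoes the lift.

\begin{lemma}[The network reads the lift]\label{lem:read}
For all $v$ and all masks, $|G_\ell(a)-G_{\ell-1}(v\odot r_{\ell-1})|\le\delta_\ell$ with probability at least $9/10$.
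\end{lemma}
\begin{proof}
The $z_i$ are independent and centered, so $\E x_j^4\le3(3Y)^2+3Y(Yk)^2/N\le30Y^2$.
Given $x$, the number $2Y^2\bar a_j$ has mean $Y^2\sin(x_j/Y^2)$ and variance at most $4/Y$.
Using $|\sin u-u|\le u^2$, we get
\[
\E\norm{D_\ell a-z}^2=\E\norm{2Y^2\bar a-x}^2\le N(4/Y+30/Y^2)\le5N/Y .
\]
The vectors $\psi(z+r_{\ell-1})$ and $v\odot r_{\ell-1}$ agree wherever $\zeta_i=1$, so their expected squared distance is at most $40N/Y$.
Therefore $\E\norm{\psi(D_\ell a+r_{\ell-1})-v\odot r_{\ell-1}}\le9\sqrt{N/Y}$.
By \eqref{eq:lip}, the expected error is at most $9\Lambda_{\ell-1}/\sqrt Y\le\delta_\ell/10$, and Markov's inequality applies.
\end{proof}

In contrast, a short message about the masked lift says very little about $v$.

\begin{lemma}[A short message does not read the lift]\label{lem:hide}
Let $v$ and $r\in\{\pm1\}^{N_\ell}$ be independent and uniform, and let $a$ be the lift of $v$.
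Let $\mathsf M$ be a $B$-bit function of $a\odot r$ and of independent randomness $\omega$.
If $k\le N/(64Y^2B)$, then $I(v;\mathsf M\mid r,\omega)\le N2^{-k}$.
\end{lemma}
\begin{proof}
The pairs $(v_i,z_i)$ are independent. By the chain rule,
\[
I(v;\mathsf M\mid r,\omega)\le\sum_iI(v_i;\mathsf M,r\mid\omega,v_{-i},z_{-i}),
\]
so it suffices to bound each term by $2^{-k}$.
Fix $i$ and the conditioning variables, and write $t=z_i$.

\emph{Removing the part that does not depend on $t$.}
Entry $e$ of $a$ has mean $\frac12\sin(c_e+\gamma_et)$, where $c_e$ is a fixed real number and $|\gamma_e|\le N^{-1/2}$.
Put $\rho_e(t)=\sin(c_e+\gamma_et)-\sin c_e$ and $\rho=8Yk/\sqrt N\le1$.
Since $|\cos w|\le\cosh(\operatorname{Im}w)$,
\begin{equation}\label{eq:rho}
|\rho_e(t)|\le2|t|/\sqrt N\le\rho\qquad\text{for all complex }t\text{ with }|t|\le4Yk .
\end{equation}
We may generate $a$ by placing each index in a set $E$ with probability $1/2$, and then giving $a_e$ the mean $\rho_e(t)$ if $e\in E$ and the mean $\sin c_e$ otherwise.
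The set $E$ and the pairs $(a_e,r_e)$ for $e\notin E$ are independent of $(v_i,z_i)$.
Conditioning on them can only increase the information, so we fix them too.

Now $\mathsf M$ is a function of $(a\odot r)_E$.
Let $f_\mu:\{\pm1\}^E\to\{0,1\}$ be the indicator of the message $\mu$, let $\hat f_\mu(T)$ be its Fourier coefficients, and let $p_\mu$ be its mean.
The probability of $\mu$ given $t$ and $r_E$ is
\[
\Phi_\mu(t)=\sum_{T\subseteq E}\hat f_\mu(T)\prod_{e\in T}\rho_e(t)\,r_e .
\]
We view $\Phi_\mu$ as an entire function of $t$ with values in $L^2(\{\pm1\}^E)$, and bound it by hypercontractivity.

\begin{fact}[Bonami--Beckner inequality; see~\cite{odonnell}]\label{fact:bb}
For $f:\{\pm1\}^E\to\RR$ and $\rho\in[0,1]$, we have $\big(\sum_T\rho^{2|T|}\hat f(T)^2\big)^{1/2}\le\norm{f}_{L^{1+\rho^2}}$ under the uniform measure.
\end{fact}

\emph{Cancelling the low degrees.}
By Parseval's identity, \eqref{eq:rho} and Fact~\ref{fact:bb}, we have $\norm{\Phi_\mu(t)}_{L^2}\le p_\mu^{1/(1+\rho^2)}$ for $|t|\le4Yk$.
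By Cauchy's estimate, the coefficient of $t^j$ has norm at most $(4Yk)^{-j}p_\mu^{1/(1+\rho^2)}$.
The $j$-th moments of $\zeta$ and $-\zeta$ agree for $j\le k$, and differ by at most $2(Yk)^j$ for every $j$.
Hence the total variation distance between the laws of $(\mathsf M,r_E)$ given $v_i=1$ and given $v_i=-1$ is
\[
\frac12\sum_\mu\big\|\E\,\Phi_\mu(\zeta)-\E\,\Phi_\mu(-\zeta)\big\|_{L^1}\le\sum_{j>k}4^{-j}\sum_\mu p_\mu^{1/(1+\rho^2)}\le4^{-k}\,2^{B\rho^2}.
\]
The last step is H\"older's inequality, since the at most $2^B$ numbers $p_\mu$ sum to $1$.
As $B\rho^2=64Y^2k^2B/N\le k$, the distance is at most $2^{-k}$.
The information about a uniform bit is at most the total variation distance between the two conditional laws, and Lemma~\ref{lem:hide} follows.
\end{proof}

A message that carries little information can be shortened.
We include a proof of the form of this known fact~\cite{jrs,hjmr} that we need.

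\begin{lemma}[Message compression]\label{lem:compress}
Suppose that Alice holds $v$, that $\Omega$ is public and independent of $v$, and that her message satisfies $I(v;\mathsf M\mid\Omega)\le I$.
Using more public randomness and at most $20I+23$ bits, she can convey a message $\mathsf M'$ such that $(v,\Omega,\mathsf M')$ is within total variation $1/10$ of $(v,\Omega,\mathsf M)$.
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the laws of $\mathsf M$ given $(v,\Omega)$ and given $\Omega$, and let $b=20(I+1)$.
The variable $\log_2(P(\mathsf M)/Q(\mathsf M))$ has mean at most $I$, and its negative part has mean at most $1$.
It therefore exceeds $b$ with probability at most $1/20$.
So the total mass $q$ of $P'=\min(P,2^bQ)$ satisfies $\E q\ge0.95$.

Publicly draw $2^{\lceil b\rceil+2}$ samples from $Q$.
Alice accepts a sample $\mu$ with probability $P'(\mu)/(2^bQ(\mu))$.
She sends the index of the first accepted sample, or any index if none is accepted.
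The law of the selected sample is pointwise at least $P'\cdot(1-e^{-4q})/q\ge(1-e^{-4})P'$.
Its expected distance from $P$ is thus at most $1-0.95(1-e^{-4})<1/10$.
\end{proof}

\begin{lemma}[Layer elimination]\label{lem:elim}
For each $\ell\ge1$ and all large $N=N_{\ell-1}$,
\[
\beta_{\ell-1}\le43+40N\cdot2^{-N/(2752\,Y_\ell^2\,\beta_\ell)} .
\]
\end{lemma}
\begin{proof}
A majority vote over $43$ repetitions solves $\Pc_\ell$ with $B=43\beta_\ell$ bits and error at most $1/10$.
Let $\omega$ be the randomness of this protocol, and let $k=\min\{\log_2N,\lfloor N/(64Y^2B)\rfloor\}$.
If $k=0$, the claim follows from $\beta_{\ell-1}\le N$.
Otherwise $k\ge1$, and $8Yk\le\sqrt N$ for large $N$.

Take an instance of $\Pc_{\ell-1}$.
Alice and Bob first multiply $v$ and $r_{\ell-1}$ by the same public random signs.
This leaves the answer unchanged and makes Alice's vector uniform.
They draw a public uniform mask $r_\ell$, and Alice privately draws a lift $a$ of her vector.
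They then run the protocol for $\Pc_\ell$ on the inputs $a\odot r_\ell$ and $r_0,\dots,r_\ell$, whose value is $G_\ell(a)$.
Since $\delta_{\ell-1}=2\delta_\ell$, Lemma~\ref{lem:read} shows that with probability at least $9/10$ this instance satisfies its promise and has the same answer as the original.
So Bob errs with probability at most $2/10$.

Now compress the message by Lemma~\ref{lem:compress}, with $\Omega=(r_\ell,\omega)$ and the bound $I=N2^{-k}$ of Lemma~\ref{lem:hide}.
For a fixed original instance, Alice's uniform vector determines the public signs.
Bob's answer is thus a function of that vector, $\Omega$ and the message, so the error rises to at most $3/10<1/3$.
Finally, $I\le1+2N\cdot2^{-N/(64Y^2B)}$, which gives the stated length.
\end{proof}

\begin{theorem}[Lower bound at every depth]\label{thm:lower}
For every $L\ge1$ there are $\varepsilon_L,c_L>0$ such that, for all large $d$,
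\[
B_L(d,1,\varepsilon_L)\ge\frac{c_L\,d}{\log^{(L)}d}\qquad\text{and}\qquad B^{\rm aw}_{L+1}(d,1,\varepsilon_L)\ge\frac{c_L\,d}{\log^{(L)}d},
\]
even if all activations are ReLUs.
Consequently, $B_L(d,A,\varepsilon)=\Theta(d/\log^{(L)}d)$ for all fixed $A\ge1$ and $\varepsilon\in(0,\varepsilon_L]$.
\end{theorem}
\begin{proof}
Let $N_0$ be the largest power of two for which $4N_L\le d$. Then $N_0,\dots,N_L$ are all $\Theta(d)$.

We first show that $\beta_0\ge83$.
Given $b\in\{\pm1\}^{1024}$, Alice repeats $(b,-b)$ to form $v$.
Given an index $i$, Bob takes $r_0$ equal to $-1$ at the copies of $-b_i$ and to $1$ elsewhere.
Then $G_0(v\odot r_0)=\delta_0b_i$, so Bob recovers any chosen bit with probability $2/3$.
For uniform $b$, Fano's inequality gives $\beta_0\ge1024(1-H_2(1/3))>83$, where $H_2$ is the binary entropy.

Lemma~\ref{lem:elim} now gives $2^{N_0/(2752Y_1^2\beta_1)}\le N_0$, that is, $\beta_1=\Omega(d/\log d)$.
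If $\ell\ge2$ and $\beta_{\ell-1}=\Omega(d/\log^{(\ell-1)}d)$, the same lemma gives $2^{\Omega(d/\beta_\ell)}\le O(\log^{(\ell-1)}d)$.
By induction,
\begin{equation}\label{eq:beta}
\beta_L=\Omega\big(d/\log^{(L)}d\big).
\end{equation}

Pad $v$ with zeros to a vector in $\RR^d$.
By the formula for $\psi$, the map $v\mapsto G_L(v\odot r_L)+1$ is computed by $L$ ReLU layers of width at most $d$.
Their matrices have norm at most $4$, and the output vector has norm $2/\sqrt{N_0}$.
Since ReLU is positively homogeneous, this map equals $C\cdot F$ for an $(L,1)$-network $F$ and a number $C=O(1)$ that does not depend on the masks.
A quantizer with error less than $\delta_L/C$ therefore solves $\Pc_L$, which proves the first bound.

For the second bound, compute $v\odot r_L=\psi(v+r_L)$ with one more layer.
All masks now appear only in the biases, so a weight-aware encoder can be run by Alice.
The last statement follows from the first bound and Theorem~\ref{thm:upper}.
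\end{proof}

\subsection{Lower Bound for the KV Cache}

Compressing many tokens together does not reduce the cost per token.

\begin{theorem}[Joint encoding of the cache]\label{thm:kvlower}
For every $L\ge1$ there are $A$ and $J$ with the following property.
Suppose that a randomized scheme encodes a cache of $n$ tokens into one string of $nB$ bits.
Suppose also that, for every cache and every $(L,A,J)$-step, it recovers the next-token distribution with expected total variation error at most $1/10$.
Then $B=\Omega(d/\log^{(L)}d)$.
For $(L+1,A,J)$-steps, this holds even if the encoder knows everything except the current token's embedding and the attention offsets.
\end{theorem}
\begin{proof}
Use one attention instruction whose keys are zero and whose values $v_1,\dots,v_n$ are padded inputs of $\Pc_L$.
Setting $c_j=-\infty$ for $j\ne i$ makes its output $v_i$.
Follow it by the network from Theorem~\ref{thm:lower} and a vocabulary of two tokens whose logits differ by $5G_L(v_i\odot r_L)/\delta_L$.
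This is an $(L,A,J)$-step for suitable constants $A$ and $J$.
Under the promise of $\Pc_L$, the token that gives the correct sign has probability above $0.99$.
By Markov's inequality, the more likely token of the decoded distribution is wrong with probability at most $0.1/0.49<0.21$.

Let $\mathsf M$ be the stored string and $\omega$ the randomness of the scheme.
For independent uniform values we have $\sum_iI(v_i;\mathsf M\mid\omega)\le nB$, so some index $i$ has $I(v_i;\mathsf M\mid\omega)\le B$.
To solve $\Pc_L$, Alice and Bob multiply $v$ and $r_L$ by the same public random signs.
Alice places her vector at position $i$ and draws the other values privately.
By Lemma~\ref{lem:compress} she needs only $20B+23$ bits, and the error is at most $0.31<1/3$.
The bound now follows from \eqref{eq:beta}.

For the last claim, use the network with $L+1$ layers and fixed weights.
Its masks have total length at most $d$, so they fit in the current token's embedding, from which the affine instructions read them.
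\end{proof}

\section{Practical Considerations}

\paragraph{Constants and running time.}
Our results are asymptotic, and we report no experiments.
The constants in the lower bound are very poor and deteriorate doubly exponentially in $L$.
The upper bound applies only once $\log^{(L)}d$ is large, so it gives no saving at today's dimensions.
The encoder is as cheap as QJL, but the decoder is defined by a series, and we do not know how to evaluate it in polynomial time.
The sketch matrices are shared randomness and are not counted as storage.

\paragraph{Scope of the model.}
Theorem~\ref{thm:kv} treats one decoding step whose cache and current token are independent of the sketch matrices, as they are after an exact prefill.
It does not cover unbounded query-key logits, gated activations that are not Lipschitz, or hidden layers much wider than $d$.
The lower bounds remain valid for any larger class of models.
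We have not determined the optimal dependence on $\varepsilon$, or whether the factor $\log^{(L)}d$ in Theorem~\ref{thm:aware} is needed.

\end{document}
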